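\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{\mathrm{P}_X}
\newcommand{\NX}{\mathcal{N}_X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Sharp Decay Threshold for Summable Dual Steps in the Proximal-Perturbed Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal-perturbed Lagrangian method forces its auxiliary multipliers to converge by giving them summable step sizes $\delta_k$. We ask when the primal iterates converge as well. The answer depends on how $k\sum_{j\ge k}\delta_j$ compares with $\eta/(\rho L_c^2)$, where $\eta^{-1}$ is the primal step, $\rho$ the penalty and $L_c$ the Lipschitz constant of the constraints. (i) If the upper limit is smaller, every bounded run on a semialgebraic or analytic problem has finite length, without any constraint qualification. (ii) If the lower limit is larger, the iterates can circle forever on a quadratic problem in the plane. The first result allows gradient perturbations that are not summable, and both extend to gradient descent--ascent.
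\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}\label{eq:op}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
where $X\subseteq\R^n$ is nonempty, closed and convex, and neither $f:\R^n\to\R$ nor $c:\R^n\to\R^m$ need be convex. Our assumptions are these:
\begin{enumerate}[label=A\arabic*.,ref=(A\arabic*),itemsep=0pt]
\item\label{A1} $f$ and $c$ are twice continuously differentiable.
\item\label{A2} $\|\nabla c(x)\|\le L_c$ for all $x\in X$, where $L_c>0$.
\item\label{A3} $X$ is semialgebraic, and each of $f,c_1,\dots,c_m$ is semialgebraic or real analytic.
\end{enumerate}

A simple way to bound the multipliers of an augmented Lagrangian (AL) method is to make their increments summable. This is done with a growing penalty in \cite{AW,Sahin}. Kim's proximal-perturbed Lagrangian (P-Lagrangian) method \cite{Kim} does it in a single loop, with a fixed penalty $\rho$ and a fixed primal step $\eta^{-1}$. Its auxiliary multiplier $\mu_k$ moves by at most $\delta_k/2$ at iteration $k$, so it converges whenever $\sum_k\delta_k<\infty$. Kim takes $\delta_k$ geometric, but uses only summability in the analysis, which concerns limit points. One might expect that once the multiplier settles, the primal iterates settle too. We determine for which schedules $\{\delta_k\}$ this is true.

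Convergence of a whole nonconvex sequence is usually derived from the {\L}ojasiewicz inequality; see \cite{AMA,ABS} for descent methods and \cite{BST} for Lagrangian methods with regular constraints and full multiplier steps. Recent fixed-penalty methods \cite{KCHB,LDWW} also use non-summable multiplier steps, so they do not bear on our question.

The closest results are those on perturbed descent. Put
\[
R_k:=\sum_{j\ge k}\delta_j .
\]
The P-Lagrangian decreases up to an error $O(\delta_k)$, and the framework of \cite{GSS} then asks for $\sum_k\sqrt{\delta_k}<\infty$. Alternatively, the distance from $\mu_k$ to its limit acts as a gradient error of size $O(R_k)$. The criteria for such errors ask for summability or for $\sum_{j\ge k}R_j^2=O(k^{-1-\varepsilon})$; see \cite{CJ,FGP,HT}. For nonincreasing schedules each of these conditions forces $kR_k\to0$, and for $\delta_k=ak^{-s}$ each means $s>2$. No argument based only on the size of the gradient errors can reach $s=2$. Indeed, $x_k=a\sin(\log k)$ is gradient descent on the zero function with errors $O(a/k)$, and it diverges for every $a>0$.
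\medskip

\noindent\textbf{Our Contributions.} We show that the boundary lies inside the case $s=2$, and we find it.
\begin{itemize}[itemsep=0pt]
\item If $\limsup_k kR_k<\eta/(\rho L_c^2)$, every bounded run has finite length (Theorem~\ref{thm:conv}). No constraint qualification is needed, and the critical points need not be isolated.
\item If $\liminf_k kR_k>\eta/(\rho L_c^2)$, then, after finitely many terms of the schedule are dropped, some run on a quadratic problem has a whole circle of limit points (Theorem~\ref{thm:sharp}). The example meets Kim's step-size rule whenever $\eta>3\rho L_c^2$.
\item For schedules such as $k^{-s}$ with $1<s<2$ or $1/(k\log^2k)$, divergence occurs from an open set of starting points (Theorem~\ref{thm:open}).
\end{itemize}
The first two results require no monotonicity or regularity of $\{\delta_k\}$. In form they resemble Hille's oscillation criterion for $y''+\delta(t)y=0$ \cite{Hille}. The limit in Theorem~\ref{thm:conv} is stationary but need not be feasible, contrary to \cite[Theorem~2]{Kim}; see Remark~\ref{rem:feas}.
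\medskip

\noindent\textbf{Organization.} Section~\ref{sec:form} recalls the P-Lagrangian. Section~\ref{sec:alg} rewrites the algorithm around its limiting multiplier. Section~\ref{sec:conv} proves convergence below the threshold, and Section~\ref{sec:ex} gives the examples above it.
\medskip

\noindent\textbf{Notation.} We use Euclidean norms and the induced matrix norms. The columns of $\nabla c(x)\in\R^{n\times m}$ are the constraint gradients. $\PX$ is the projection onto $X$ and $\NX$ is the normal cone. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the problem and the run, but not on iteration indices.

\section{Proximal-Perturbed Lagrangian Formulation}\label{sec:form}

For $\alpha,\beta>0$, the P-Lagrangian of \cite{Kim} is
\[
\mathcal L_\beta(x,z,\lambda,\mu)=f(x)+\ip{\lambda}{c(x)-z}+\ip{\mu}{z}+\frac\alpha2\|z\|^2-\frac\beta2\|\lambda-\mu\|^2 .
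\]
Let $\rho=\alpha/(1+\alpha\beta)$. Minimizing in $z$ and then maximizing in $\lambda$ gives $z=(\lambda-\mu)/\alpha$ and $\lambda=\mu+\rho c(x)$. The resulting value is the usual AL, $f+\ip{\mu}{c}+\frac\rho2\|c\|^2$.

The method moves $\mu$ along $(\lambda-\mu)/(1+\|\lambda-\mu\|^2)=\psi(c(x))$, where
\[
\psi(y):=\frac{\rho y}{1+\rho^2\|y\|^2}.
\]
We have $\|\psi\|\le\frac12$. With $q=\rho^2\|y\|^2$, the Jacobian of $\psi$ is symmetric and its eigenvalues lie in $\{\rho/(1+q),\ \rho(1-q)/(1+q)^2\}$. Hence $\psi$ is $\rho$-Lipschitz. Since $\psi$ is a gradient, it defines a second potential, which will govern the slow motion of the iterates:
\begin{equation}\label{eq:G}
G(x):=\frac1{2\rho}\log\bigl(1+\rho^2\|c(x)\|^2\bigr),\qquad \nabla G(x)=\nabla c(x)\,\psi(c(x)).
\end{equation}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is Kim's method with an arbitrary summable schedule.

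\begin{algorithm}[H]
\caption{P-Lagrangian method with a general summable schedule}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha,\beta>0$, $\rho=\alpha/(1+\alpha\beta)$, $\eta>L_p+2\rho L_c^2$, and $\delta_k>0$ with $\sum_k\delta_k<\infty$.
\STATE \textbf{Initialization:} $x_0\in X$, $\mu_0\in\R^m$, $\lambda_0=\mu_0+\rho c(x_0)$, $z_0=(\lambda_0-\mu_0)/\alpha$.
\FOR{$k=0,1,2,\dots$}
\STATE $x_{k+1}=\PX\bigl[x_k-\eta^{-1}(\nabla f(x_k)+\nabla c(x_k)\lambda_k)\bigr]$.
\STATE $\mu_{k+1}=\mu_k+\delta_k(\lambda_k-\mu_k)/(1+\|\lambda_k-\mu_k\|^2)$.
\STATE $\lambda_{k+1}=\mu_{k+1}+\rho c(x_{k+1})$ and $z_{k+1}=(\lambda_{k+1}-\mu_{k+1})/\alpha$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $L_p$ bounds the norm of the Hessian of $f+\ip{\lambda_k}{c}$ on $X$ for all $k$. If $X$ is compact, such a bound is available in advance, because $\|\lambda_k\|\le\|\mu_0\|+R_0/2+\rho\max_X\|c\|$.

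From now until the end of Section~\ref{sec:conv} we fix a run for which $\{x_k\}$ is bounded. Intersecting $X$ with a closed ball that contains the iterates does not change them, so we may assume that $X$ is compact. The sequence $\mu_k$ has a limit $\bar\mu$, and
\begin{equation}\label{eq:tail}
\bar\mu-\mu_k=\sum_{j\ge k}\delta_j\psi(c(x_j)).
\end{equation}
Define
\[
F:=f+\ip{\bar\mu}{c}+\frac\rho2\|c\|^2,\quad p_k:=\nabla c(x_k)(\bar\mu-\mu_k),\quad d_k:=x_{k+1}-x_k,\quad s_k:=\|d_k\|.
\]
The next lemma says that the method is projected gradient descent on $F-R_kG$, with an error controlled by its own \emph{future} steps.

\begin{lemma}\label{lem:rewrite}
For $0\le k<M\le\infty$, with $R_\infty=0$, we have
\begin{gather}
x_{k+1}=\PX\bigl[x_k-\eta^{-1}(\nabla F(x_k)-p_k)\bigr],\label{eq:pg}\\
\|p_k\|\le CR_k,\qquad \|p_{k+1}-p_k\|\le C(R_ks_k+\delta_k),\label{eq:p}\\
\|p_k-R_k\nabla G(x_k)\|\le\rho L_c^2\sum_{k\le i<M}R_is_i+CR_M.\label{eq:future}
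\end{gather}
Moreover, for all large $k$,
\begin{equation}\label{eq:smooth}
\nabla^2F(x_k)\preceq\eta I,\qquad F(x_{k+1})\le F(x_k)+\ip{\nabla F(x_k)}{d_k}+\frac\eta2s_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:pg} restates the $x$-update. The bounds \eqref{eq:p} follow from \eqref{eq:tail}, $\|\psi\|\le\frac12$ and the Lipschitz continuity of $\nabla c$ on $X$. By \eqref{eq:G} and \eqref{eq:tail},
\[
p_k-R_k\nabla G(x_k)=\nabla c(x_k)\sum_{j>k}\delta_j\bigl(\psi(c(x_j))-\psi(c(x_k))\bigr).
\]
The bracket has norm at most $\rho L_c\sum_{k\le i<\min(j,M)}s_i$, plus $1$ if $j>M$. Exchanging the sums gives \eqref{eq:future}.

Finally, up to an additive constant,
\[
F(x)=f(x)+\ip{\lambda_k}{c(x)}+\ip{\bar\mu-\mu_k}{c(x)}+\frac\rho2\|c(x)-c(x_k)\|^2 .
\]
So both inequalities in \eqref{eq:smooth} hold with $L_p+CR_k+\rho L_c^2$ in place of $\eta$. This number is eventually smaller than $\eta$.
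\end{proof}

\begin{remark}\label{rem:feas}
No summable schedule can guarantee feasibility. Take $X=\R$, $f(x)=\frac12x^2-R_0x$, $c(x)=x$ and $\mu_0=0$. The only KKT pair is $(0,R_0)$. If it were a limit point of $(x_k,\lambda_k)$, then $\bar\mu=R_0$, whereas $|\bar\mu|\le R_0/2$. The feasibility claim in \cite[Theorem~2]{Kim} rests on the inequality $\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|$ of \cite[Remark~1]{Kim}, which therefore fails here. We use neither statement.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

Throughout this section we assume \ref{A1}--\ref{A3} and fix $A$ with
\begin{equation}\label{eq:hyp}
\limsup_{k\to\infty}kR_k<A<\frac{\eta}{\rho L_c^2}.
\end{equation}
We first show that $F(x_k)$ converges faster than $1/k$. This leaves $-G$ as a Lyapunov function, once a Hardy-type inequality has absorbed the error \eqref{eq:future}. A {\L}ojasiewicz inequality for $G$ relative to $F$ then gives finite length.

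We say \emph{definable} for globally subanalytic. By \ref{A3}, the restrictions of $F$, $G$ and their gradients to the compact set $X$ are definable, and so is the graph of $\NX$. We use three standard facts \cite{DM}.
\begin{enumerate}[label=(D\arabic*),itemsep=0pt]
\item\label{D1} Definability is preserved by first-order formulas. A definable family of nonempty sets has a definable selection.
\item\label{D2} Near $0^+$, a definable function of one variable $h$ is continuous and monotone. It is either zero or asymptotic to $ah^q$, with $a\ne0$ and $q$ rational.
\item\label{D3} For a definable family of curves there is an $N$ such that the domain of each curve consists of finitely many points and at most $N$ open intervals, on each of which the curve is $C^1$ with monotone coordinates.
\end{enumerate}
We also need the nonsmooth {\L}ojasiewicz inequality, made uniform by compactness.

\begin{lemma}[{\cite[Theorem~3.1]{BDL}}]\label{lem:loj}
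For every $\bar F\in\R$ there is a rational $\theta\in(\frac12,1)$ such that $|F(x)-\bar F|^\theta\le C\|\nabla F(x)+\nu\|$ whenever $x\in X$, $\nu\in\NX(x)$ and $|F(x)-\bar F|$ is sufficiently small.
\end{lemma}

By \eqref{eq:pg},
\begin{equation}\label{eq:nu}
\nu_{k+1}:=p_k-\nabla F(x_k)-\eta d_k\in\NX(x_{k+1}),\quad\text{so}\quad \ip{\nabla F(x_k)}{d_k}\le-\eta s_k^2+\ip{p_k}{d_k}.
\end{equation}
Combining this with \eqref{eq:smooth} and $\|p_k\|\le C/k$, we obtain for large $k$
\begin{equation}\label{eq:crude}
F(x_{k+1})\le F(x_k)-\frac\eta4s_k^2+Ck^{-2}.
\end{equation}
Thus $F(x_k)$ converges and $s_k\to0$. We subtract a constant from $F$ so that $F(x_k)\to0$.

\begin{lemma}\label{lem:rate}
There is a rational $\varepsilon\in(0,\frac13)$ such that $|F(x_k)|+s_k^2\le Ck^{-1-3\varepsilon}$ for $k\ge1$.
\end{lemma}

\begin{proof}
Put $y_k=F(x_k)$. Take $\theta$ from Lemma~\ref{lem:loj} with $\bar F=0$, and write $q=1/\theta=1+3\varepsilon$. By \eqref{eq:nu}, $\|\nabla F(x_{k+1})+\nu_{k+1}\|\le C(s_k+1/k)$. Hence Lemma~\ref{lem:loj} and \eqref{eq:crude} give $a,b>0$ and $k_0\ge1$ with
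\[
y_{k+1}+a|y_{k+1}|^{2\theta}\le y_k+bk^{-2}\qquad(k\ge k_0).
\]
Since $2\theta>1$, we can choose $B>b$ with $y_{k_0}\le Bk_0^{-q}$ and $a(B-b)^{2\theta}\ge4(2B+b)$.

If $y_k\le Bk^{-q}$ and $y_{k+1}>B(k+1)^{-q}$ for some $k\ge k_0$, then
\[
aB^{2\theta}(k+1)^{-2}<B\bigl(k^{-q}-(k+1)^{-q}\bigr)+bk^{-2}\le(2B+b)k^{-2},
\]
contrary to the choice of $B$. So $y_k\le Bk^{-q}$ for all $k\ge k_0$.

If $y_k\le-Bk^{-q}$ for some $k\ge k_0$, then $y_{k+1}\le-(B-b)k^{-q}$. This gives $a|y_{k+1}|^{2\theta}\ge bk^{-2}$, and hence $y_{k+1}\le y_k\le-B(k+1)^{-q}$. By induction $y_j\le y_k<0$ for all $j\ge k$, contrary to $y_j\to0$. Therefore $|y_k|\le Bk^{-q}$, and \eqref{eq:crude} bounds $s_k^2$.
\end{proof}

The descent inequality in \eqref{eq:smooth} gives away half of the decrease $\eta s_k^2$, which would spoil the constant in \eqref{eq:hyp}. The next lemma recovers it.

\begin{lemma}\label{lem:descent}
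Let $q_k=\ip{\nabla^2F(x_k)d_k}{d_k}$ and $V_k=F(x_k)+\frac14(\eta s_k^2+q_k)$. Then $|V_k|\le Ck^{-1-3\varepsilon}$ and, as $k\to\infty$,
\[
V_{k+1}-V_k\le-\eta s_k^2+\ip{p_k}{d_k}+o(1)(s_k^2+s_{k+1}^2)+C\delta_ks_{k+1}.
\]
\end{lemma}

\begin{proof}
The bound on $V_k$ follows from Lemma~\ref{lem:rate}. Write $H_k=\nabla^2F(x_k)$. As $\nabla^2F$ is uniformly continuous on $X$ and $s_k\to0$, Taylor's formula and \eqref{eq:nu} give
\begin{equation}\label{eq:taylor}
F(x_{k+1})-F(x_k)\le-\eta s_k^2+\ip{p_k}{d_k}+\tfrac12q_k+o(1)s_k^2 .
\end{equation}
The normal cone is monotone, so $\ip{\nu_{k+2}-\nu_{k+1}}{d_{k+1}}\ge0$. By \eqref{eq:p} and \eqref{eq:nu}, this implies
\[
\eta s_{k+1}^2\le\ip{(\eta I-H_k)d_k}{d_{k+1}}+o(1)s_ks_{k+1}+C\delta_ks_{k+1}.
\]
Since $\eta I-H_k\succeq0$ and $H_{k+1}-H_k\to0$, the inner product is at most
$\frac12(\eta s_k^2-q_k)+\frac12(\eta s_{k+1}^2-q_{k+1})+o(1)s_{k+1}^2$. Therefore
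\[
(\eta s_{k+1}^2+q_{k+1})-(\eta s_k^2+q_k)\le-2q_k+o(1)(s_k^2+s_{k+1}^2)+C\delta_ks_{k+1}.
\]
Adding one quarter of this inequality to \eqref{eq:taylor} proves the lemma.
\end{proof}

The threshold comes from the following inequality of Hardy type, which we prove by the Schur test.

\begin{lemma}\label{lem:hardy}
Let $K\ge2$, and let $\{t_k\}_{k\ge K}$ be positive and nonincreasing with $kt_k\le A$. For any numbers $u_k\ge0$, put $b_k=\sum_{i\ge k}t_iu_i$. Then
\[
\sum_{k\ge K}\frac{b_ku_k}{t_k}\le A\sum_{k\ge K}\frac{u_k^2}{t_k},\qquad
\sum_{k\ge K}\frac{b_k^2}{t_k}\le2A^2\sum_{k\ge K}\frac{u_k^2}{t_k}.
\]
\end{lemma}

\begin{proof}
For $k\ge K$ we have
\begin{equation}\label{eq:schur}
(k-1)t_k^2+\sum_{i\ge k}t_i^2\le\sum_{i\ge1}\min\{t_k,A/i\}^2\le\int_0^\infty\min\{t_k,A/y\}^2\,dy=2At_k .
\end{equation}
With $a_k=u_k/t_k$, the first sum in the lemma equals
\[
\sum_{K\le k\le i}t_i^2a_ka_i\le\frac12\sum_{K\le k\le i}t_i^2(a_k^2+a_i^2)\le\frac12\sum_{k\ge K}a_k^2\Bigl(\sum_{i\ge k}t_i^2+(k-1)t_k^2\Bigr)\le A\sum_{k\ge K}t_ka_k^2 .
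\]
By Cauchy--Schwarz and \eqref{eq:schur}, $b_k^2\le2At_k\sum_{i\ge k}u_i^2$. So the second sum is at most $2A\sum_{i\ge K}iu_i^2$, and $i\le A/t_i$.
\end{proof}

We use the weights
\[
t_k:=R_k+k^{-1-\varepsilon}.
\]
They decrease, and $kt_k\le A$ for large $k$. The added term keeps $F(x_k)/t_k$ small even where $R_k$ is tiny. By \eqref{eq:future}, the error $e_k:=p_k-t_k\nabla G(x_k)$ satisfies
\begin{equation}\label{eq:e}
\|e_k\|\le\rho L_c^2\sum_{k\le i<M}t_is_i+CR_M+Ck^{-1-\varepsilon}\qquad(1\le k<M\le\infty).
\end{equation}

\begin{lemma}\label{lem:energy}
The sequence $G(x_k)$ has a limit $\bar G$, and for all large $K$,
\[
E_K:=\sum_{k\ge K}\frac{s_k^2}{t_k}\le C\bigl(|G(x_K)-\bar G|+K^{-\varepsilon}\bigr).
\]
\end{lemma}

\begin{proof}
We have $\ip{\nabla G(x_k)}{d_k}\le G(x_{k+1})-G(x_k)+Cs_k^2$, and $s_{k+1}/t_k\le C\sqrt k$ by Lemma~\ref{lem:rate}. Dividing the inequality of Lemma~\ref{lem:descent} by $t_k$ therefore gives
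\[
\eta\frac{s_k^2}{t_k}\le\frac{V_k-V_{k+1}}{t_k}+G(x_{k+1})-G(x_k)+\frac{\|e_k\|s_k}{t_k}+o(1)\Bigl(\frac{s_k^2}{t_k}+\frac{s_{k+1}^2}{t_{k+1}}\Bigr)+C\delta_k\sqrt k .
\]
We sum over $K\le k<M$. Summation by parts gives
\[
\sum_{K\le k<M}\frac{V_k-V_{k+1}}{t_k}=\frac{V_K}{t_K}-\frac{V_M}{t_{M-1}}+\sum_{K<k<M}V_k\Bigl(\frac1{t_k}-\frac1{t_{k-1}}\Bigr).
\]
Now $1/t_k$ increases and is at most $k^{1+\varepsilon}$. So a block $J\le k<2J$ contributes at most $CJ^{-2\varepsilon}$ to the last sum, and the whole expression is at most $CK^{-2\varepsilon}$. The same block contributes at most $\sqrt{2J}R_J\le CJ^{-1/2}$ to $\sum\delta_k\sqrt k$. Also $s_M^2/t_M\le CM^{-2\varepsilon}$. With $E_{K,M}=\sum_{K\le k<M}s_k^2/t_k$, we obtain
\begin{equation}\label{eq:sum}
(\eta-o(1))E_{K,M}\le G(x_M)-G(x_K)+\sum_{K\le k<M}\frac{\|e_k\|s_k}{t_k}+CK^{-\varepsilon},
\end{equation}
where $o(1)\to0$ as $K\to\infty$, uniformly in $M$.

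We first show that $E_K<\infty$. Insert \eqref{eq:e}, with the same $M$, into \eqref{eq:sum}. For its first term use Lemma~\ref{lem:hardy}, with $u_k=s_k$ for $k<M$ and $u_k=0$ otherwise. For the other two terms use Cauchy--Schwarz together with
\[
\sum_{K\le k<M}\frac{R_M^2}{t_k}\le MR_M\le A,\qquad\sum_{k\ge K}\frac{k^{-2-2\varepsilon}}{t_k}\le CK^{-\varepsilon}.
\]
This gives $(\eta-\rho L_c^2A-o(1))E_{K,M}\le C+C\sqrt{E_{K,M}}$. By \eqref{eq:hyp} the coefficient on the left is positive for large $K$. Hence $E_K<\infty$, and so $E_K\to0$.

Next use \eqref{eq:e} with $M=\infty$. The same estimates turn \eqref{eq:sum} into
\[
(\eta-o(1))E_{K,M}\le G(x_M)-G(x_K)+\rho L_c^2A\,E_K+C\sqrt{K^{-\varepsilon}E_K}+CK^{-\varepsilon}.
\]
In particular $\liminf_MG(x_M)\ge G(x_K)-o(1)$, so $G(x_k)$ converges. Letting $M\to\infty$ and applying Young's inequality to the square root completes the proof.
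\end{proof}

Finiteness of $E_K$ does not yet give finite length, because $\sum_kt_k$ may diverge. We need a {\L}ojasiewicz inequality for $F/t-G$ that survives as $t\to0$. Its proof adapts the argument of Kurdyka \cite{Kur} and D'Acunto and Kurdyka \cite{DK}, who bound the length of a curve of nearly minimal slope.

\begin{lemma}\label{lem:two}
There are $\vartheta\in[\frac12,1)$ and $\gamma,h_0>0$ with the following property. If $x\in X$, $\nu\in\NX(x)$ and $t>0$ satisfy $|F(x)|\le t^{1+\varepsilon}$ and $|G(x)-\bar G|\le h_0$, then
\[
|G(x)-\bar G|\le\|v\|^{1/\vartheta}+t^\gamma,\qquad\text{where}\quad v=\frac{\nabla F(x)+\nu}{t}-\nabla G(x).
\]
\end{lemma}

\begin{proof}
We treat $G(x)=\bar G+h$ with $h>0$. Let $\sigma(h,t)$ be the infimum of $\min\{1,\|v\|\}$ over all $x\in X$ and $\nu\in\NX(x)$ with $|F(x)|\le t^{1+\varepsilon}$ and $G(x)=\bar G+h$. Put $\sigma(h,t)=1$ if there is no such pair. By \ref{D1} and \ref{D2}, the limit $\sigma_0(h)=\lim_{t\downarrow0}\sigma(h,t)$ exists and is definable.

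We claim that $\sigma_0(h)$ is not $O(h)$ as $h\downarrow0$. Suppose that $\sigma_0(h)<Bh<1$ on $(0,h_1)$. On the set $D=\{(h,t):0<h<h_1,\ \sigma(h,t)<Bh\}$, select admissible pairs $(x,\nu)(h,t)$ definably, with $\|v\|<Bh$. By \ref{D3}, each curve $h\mapsto x(h,t)$ has at most $N$ smooth pieces, of total length at most $\Lambda=nN\operatorname{diam}X$. These bounds do not depend on $t$. The pieces are parametrized by open intervals and lie in $X$, so $\ip{\nu}{\partial_hx}=0$ on them. Differentiating $G(x(h,t))=\bar G+h$ yields
\[
1=\ip{\nabla G(x)}{\partial_hx}=t^{-1}\partial_h[F(x(h,t))]-\ip{v}{\partial_hx}.
\]
The function $\tau(h)=\sup\{t\le1:\{h\}\times(0,t)\subseteq D\}$ is positive and definable. After shrinking $h_1$, it is continuous. So for any $I=[a,2a]\subset(0,h_1)$ we have $I\times\{t\}\subseteq D$ when $t$ is small. Integrating over the pieces in $I$ gives
\[
a\le2Nt^\varepsilon+2Ba\int_I\|\partial_hx\|\,dh .
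\]
Thus the curve has length at least $1/(4B)$ over $I$ for all small $t$. Taking more than $4B\Lambda$ disjoint intervals $I$ gives a contradiction and proves the claim.

By the claim and \ref{D2}, there is a rational $\vartheta\in[\frac12,1)$ with $\sigma_0(h)>h^\vartheta$ for small $h$. The function $\sup\{t\le1:\sigma(h,\cdot)>h^\vartheta\text{ on }(0,t)\}$ is then positive and definable. By \ref{D2} it exceeds $h^{1/\gamma}$ for some $\gamma>0$ and all small $h$. So either $\|v\|>h^\vartheta$ or $t\ge h^{1/\gamma}$, which is the assertion. The case $G(x)=\bar G-h$ differs only by a sign in the differentiated identity. We take the larger of the two values of $\vartheta$ and the smaller of the two values of $\gamma$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:conv}
Assume \ref{A1}--\ref{A3} and
\[
\limsup_{k\to\infty}\ k\sum_{j\ge k}\delta_j<\frac{\eta}{\rho L_c^2}.
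\]
Then every run of Algorithm~\ref{alg} with $\{x_k\}$ bounded has finite length. Its limit $(\bar x,\bar z,\bar\lambda,\bar\mu)$ satisfies
\[
0\in\nabla f(\bar x)+\nabla c(\bar x)\bar\lambda+\NX(\bar x),\qquad \rho c(\bar x)=\bar\lambda-\bar\mu=\alpha\bar z .
\]
\end{theorem}

\begin{proof}
Let $v_k=t_k^{-1}(\nabla F(x_{k+1})+\nu_{k+1})-\nabla G(x_{k+1})$. By \eqref{eq:nu}, $t_k\|v_k\|\le Cs_k+\|e_k\|$. So \eqref{eq:e} with $M=\infty$ and the second inequality of Lemma~\ref{lem:hardy} give
\begin{equation}\label{eq:v}
\sum_{k\ge K}t_k\|v_k\|^2\le C(E_K+K^{-\varepsilon}).
\end{equation}
Since $(1+\varepsilon)^2<1+3\varepsilon$, Lemma~\ref{lem:rate} gives $|F(x_{k+1})|\le t_k^{1+\varepsilon}$ for large $k$. Lemma~\ref{lem:two} therefore applies. After decreasing $\gamma$ so that $\gamma\le\varepsilon$, it gives
\begin{equation}\label{eq:Gv}
|G(x_{k+1})-\bar G|\le\|v_k\|^{1/\vartheta}+Ck^{-\gamma}.
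\end{equation}
Define
\[
\zeta_k=\bigl(s_k^2/t_k^2+\|v_k\|^2+k^{-\gamma}\bigr)^{1/2},\qquad U_K=\sum_{k\ge K}t_k\zeta_k^2 .
\]
By \eqref{eq:v} and $t_k\le A/k$, we have $U_K\le C(E_K+K^{-\gamma})<\infty$. Lemma~\ref{lem:energy}, \eqref{eq:Gv} and $1/\vartheta\le2$ then show that, for large $k$,
\[
U_{k+1}\le C\bigl(\|v_k\|^{1/\vartheta}+k^{-\gamma}\bigr)\le C\zeta_k^{1/\vartheta}.
\]
Eventually $t_k\zeta_k^2\le1$, so $U_k^\vartheta\le U_{k+1}^\vartheta+(t_k\zeta_k^2)^{1/2}\le C\zeta_k$. By the concavity of $u\mapsto u^{1-\vartheta}$,
\[
s_k\le t_k\zeta_k=\frac{U_k-U_{k+1}}{\zeta_k}\le C\,\frac{U_k-U_{k+1}}{U_k^\vartheta}\le C\bigl(U_k^{1-\vartheta}-U_{k+1}^{1-\vartheta}\bigr).
\]
Hence $\sum_ks_k<\infty$. The sequence $\mu_k$ has finite length by construction, and so do $\lambda_k$ and $z_k$ because $c$ is Lipschitz on $X$. Passing to the limit in Algorithm~\ref{alg}, with the original set $X$, gives the stated relations.
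\end{proof}

\begin{remark}\label{rem:gda}
The proof used only Lemma~\ref{lem:rewrite} and the fact that $F$ and $G$ are definable and $C^2$. It therefore also covers gradient descent--ascent,
\[
x_{k+1}=\PX[x_k-\eta^{-1}\nabla_x\Phi(x_k,\mu_k)],\qquad\mu_{k+1}=\mu_k+\delta_k\nabla_\mu\Phi(x_k,\mu_k).
\]
Let $\Phi$ be $C^3$ and semialgebraic or analytic, with $\|\nabla^2_{xx}\Phi\|\le\eta$ and $\|\nabla^2_{x\mu}\Phi\|\le L$ on $X\times\R^m$. Given a bounded run, put
\[
F=\Phi(\cdot,\bar\mu),\qquad c=\nabla_\mu\Phi(\cdot,\bar\mu),\qquad G=\tfrac12\|c\|^2,\qquad p_k=\nabla F(x_k)-\nabla_x\Phi(x_k,\mu_k).
\]
Then \eqref{eq:pg}, \eqref{eq:p} and \eqref{eq:smooth} hold, and Taylor's formula gives $p_k=\nabla c(x_k)\sum_{j\ge k}\delta_jc(x_j)+O(R_k^2)$. So \eqref{eq:future} holds with $L^2$ in place of $\rho L_c^2$ and an extra term $CR_k^2$, which the last term of \eqref{eq:e} absorbs. Thus bounded runs have finite length when $\limsup_kkR_k<\eta/L^2$.
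\end{remark}

\section{Examples}\label{sec:ex}

We give two problems on which summable schedules above the threshold fail. Both have a compact set $X$, a quadratic objective and linear constraints satisfying LICQ. In both, the only KKT pair is $(0,0)$.

\begin{example}[The constant is sharp]\label{ex:disc}
For $\sigma,b>0$, consider
\[
\min_{x\in\R^2,\ \|x\|\le b}\ -\tfrac12(\rho L_c^2+\sigma)\|x\|^2\quad\text{s.t.}\quad L_cx=0 .
\]
Here $L_p=\rho L_c^2+\sigma$, so any $\eta>3\rho L_c^2$ is admissible when $\sigma$ is small.
\end{example}

For an irregular schedule we have no formula for a divergent run. We obtain one from the following planar form of Borsuk's observation that a ray in a dendroid lies in an arc \cite{Borsuk}. A continuum is a nonempty compact connected set.

\begin{lemma}\label{lem:top}
If $S\subset\R^2$ is compact and $\R^2\setminus S$ is connected, there is no continuous bijection $\pi:[0,\infty)\to S$.
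\end{lemma}

\begin{proof}
Suppose that $\pi$ exists. Then $S$ is a countable union of arcs, so it has empty interior by Baire's theorem. Thus $\R^2\setminus S$ is dense and connected, and no subset of $S$ separates the plane. Janiszewski's theorem \cite[\S61]{Kuratowski} states that if two plane continua have a disconnected intersection, then their union separates the plane. So any two continua in $S$ have a connected intersection.

Let $Z_s$ be the closure of $\pi([s,\infty))$. By compactness some point $\pi(a)$ lies in every $Z_s$. For $s>a$, the connected set $\pi([a,s])\cap Z_s$ contains both ends of the arc $\pi([a,s])$, so it is the whole arc. Hence $Z_s=Z_a$ for all $s>a$. By Baire's theorem, some $\pi([0,s])$ with $s>a$ contains a nonempty relatively open subset of $Z_a$. But $\pi([s+1,\infty))$ is dense in $Z_a$ and disjoint from $\pi([0,s])$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:sharp}
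Let $\eta>3\rho L_c^2$, and let $\{\delta_k\}$ be any positive summable sequence with
\[
\liminf_{k\to\infty}\ k\sum_{j\ge k}\delta_j>\frac{\eta}{\rho L_c^2}.
\]
Fix $\sigma,b>0$ sufficiently small. For every sufficiently large $K$, Algorithm~\ref{alg} with the schedule $\{\delta_{k+K}\}$ has a run on Example~\ref{ex:disc} for which every point of the circle $\|x\|=b$ is a limit point of $\{x_k\}$.
\end{theorem}

\begin{proof}
Put
\[
\kappa=\frac{\rho L_c^2}{(\eta+\sigma)(1+\rho^2L_c^2b^2)},\qquad a_k=\kappa\delta_{k+K},\qquad r_k=\sum_{j\ge k}a_j .
\]
For small $\sigma$ and $b$ we have $\liminf_kkr_k>1$, whatever $K$ is. Take $K$ so large that $r_0\le\min\{\frac12,\sigma/(\eta+\sigma)\}$.

\emph{Step 1: reduction to a planar recursion.} Identify $\R^2$ with $\mathbb C$. Suppose that $|x_k|=b$ and that $w_k:=-L_c\mu_k/((\eta+\sigma)x_k)$ satisfies $|w_k|\le r_0$. The point to be projected is $(1+\sigma/\eta)(1+w_k)x_k$, and its modulus is at least $b$. Therefore
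\begin{equation}\label{eq:w}
x_{k+1}=e^{i\omega_k}x_k,\qquad w_{k+1}=T_k(w_k):=(w_k-a_k)e^{-i\omega_k},\qquad\omega_k=\arg(1+w_k).
\end{equation}
Let $W_k=\{w:|w|\le r_k,\ \operatorname{Im}w\ge0\}$. Let $S$ be the set of $w_0$ whose orbit satisfies $w_k\in W_k$ for all $k$. Every $w_0\in S$ gives a run on the circle with $0\le\omega_k\to0$. It suffices to find one with $\sum_k\omega_k=\infty$. We suppose that there is none, and derive a contradiction with Lemma~\ref{lem:top}.

If $1+w=\ell e^{i\omega}$ with $\ell>0$ and $|\omega|<\pi/2$, then $T_k(w)=\ell-(1+a_k)e^{-i\omega}$. So for $w'\in W_{k+1}$ the equation $T_k(w)=w'$ has exactly one such solution, given by
\[
\sin\omega=\frac{\operatorname{Im}w'}{1+a_k},\qquad\ell=\operatorname{Re}w'+(1+a_k)\cos\omega>0 .
\]
This solution is continuous in $w'$. It lies in $W_k$, because $w=a_k+e^{i\omega}w'$ and $\omega\ge0$. Pulling $W_M$ back to time $0$ thus gives nested sets $D_M$, each homeomorphic to a closed disc, with $S=\bigcap_MD_M$. Each $D_M$ has connected complement. Hence $S$ is compact and has connected complement. It contains the point $r_0$, whose orbit is $w_k=r_k$.

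\emph{Step 2: orbits that turn little.} Write $w_k=u_k+iv_k$. For $w_k\in W_k$,
\[
\tfrac23v_k\le\omega_k\le2v_k,\qquad v_{k+1}=\frac{1+a_k}{|1+w_k|}\,v_k .
\]
Fix a small $\varphi>0$; Step~3 requires it to be below an absolute constant. Since $\liminf_kkr_k>1$, there are $q>1$ and $N_0\ge1$ such that
\[
1+a_k+r_{k+1}\cos2\varphi\ge(1+a_k)(1+1/k)^q\qquad(k\ge N_0).
\]
For $N\ge N_0$, let $S_N=\{w_0\in S:\sum_{k\ge N}\omega_k\le\varphi\}$. These sets are compact and increasing, and by our supposition their union is $S$.

Let $w_0\in S_N$ and $k\ge N$. Iterating $w_k=a_k+e^{i\omega_k}w_{k+1}$ expresses $w_k-a_k$ as a sum of terms whose moduli add up to $r_{k+1}$ and whose arguments lie in $[0,2\varphi]$. Hence $u_k\ge a_k+r_{k+1}\cos2\varphi$, and so
\begin{equation}\label{eq:decay}
v_k\le(N/k)^qv_N,\qquad\omega_k\le2(N/k)^qv_N\le(N/k)^q .
\end{equation}
The same argument proves \eqref{eq:decay} for $N\le k\le M$ along a finite orbit with $w_M=r_Me^{i\chi}$, provided that $0\le\chi\le\varphi$ and $\sum_{N\le k<M}\omega_k\le\varphi$.

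\emph{Step 3: $v_N$ is injective on $S_N$.} The function $\operatorname{Re}T_k(u+iv)$ is smooth in $(u,v^2,a_k)$ and equals $u-a_k$ when $v=0$. So on the convex set $W_k\cap\{u\ge a_k\}$ we have, with an absolute constant $C_0$,
\[
\|\nabla(\operatorname{Re}T_k-u)\|\le C_0v,\quad|\partial_u\operatorname{Im}T_k|\le C_0v,\quad0\le\partial_v\operatorname{Im}T_k=\frac{(1+a_k)(1+u)^2}{|1+w|^3}\le1 .
\]
Take two orbits from $S_N$ with $v_N=v_N'$, and let $\Delta=\sup_{k\ge N}|w_k-w_k'|$. For $k\ge N$,
\begin{align*}
|v_{k+1}-v_{k+1}'|&\le|v_k-v_k'|+C_0(v_k+v_k')\Delta,\\
|u_k-u_k'|&\le|u_{k+1}-u_{k+1}'|+C_0(v_k+v_k')\Delta .
\end{align*}
Sum the first inequality forward from $N$. Sum the second backward from infinity, using $u_k-u_k'\to0$. Since $\sum_{k\ge N}(v_k+v_k')\le3\varphi$, we get $\Delta\le6C_0\varphi\Delta$. For $\varphi<1/(6C_0)$ this forces $\Delta=0$, and then $w_0=w_0'$ by Step~1.

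\emph{Step 4: long arcs in $S$.} Let $\Gamma_N$ be the connected component of $r_0$ in $S_N$. We show that it contains a point with $\sum_{k\ge N}\omega_k=\varphi$.

For $M>N$ and $\chi\in[0,\varphi]$, pull back $w_M=r_Me^{i\chi}$ and let $\Theta(\chi)=\sum_{N\le k<M}\omega_k$. This function is continuous and $\Theta(0)=0$. If $\Theta(\varphi)\le\varphi$, then \eqref{eq:decay} gives $r_M\sin\varphi\le(N/M)^q$, which is false for large $M$. So for large $M$ there is a first $\chi_M$ with $\Theta(\chi_M)=\varphi$. The initial points obtained from $\chi\in[0,\chi_M]$ form a continuum in $D_M$ containing $r_0$. Along a subsequence, these continua converge in the Hausdorff metric and the points corresponding to $\chi_M$ converge. The limit set is a continuum containing $r_0$. It lies in $S_N$, because each $\omega_k$ is continuous in $w_0$. By \eqref{eq:decay} and dominated convergence, the limit point has $\sum_{k\ge N}\omega_k=\varphi$.

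By Step~3, $v_N$ maps $\Gamma_N$ homeomorphically onto an interval $[0,h_N]$. By \eqref{eq:decay},
\[
\varphi\le2h_N\sum_{k\ge N}(N/k)^q\le CNh_N .
\]
Thus $\Gamma_N$ is an arc with endpoint $r_0$, and $Nh_N$ is bounded away from zero.

\emph{Step 5: the contradiction.} Clearly $\Gamma_N\subseteq\Gamma_{N+1}$. For any point of $S$, \eqref{eq:decay} gives $Nv_N\to0$. So for large $N$ this point lies in $S_N$ and has $v_N\le h_N$. By Step~3 it lies in $\Gamma_N$. Hence $S=\bigcup_N\Gamma_N$.

The arcs do not stabilize. Indeed, for large $M$, \eqref{eq:decay} gives $\sum_{k\ge M}\omega_k<\varphi$ on all of $\Gamma_N$, whereas $\Gamma_M$ contains a point where this sum equals $\varphi$. Traversing the arcs in turn gives a continuous bijection $[0,\infty)\to S$. This contradicts Lemma~\ref{lem:top}.
\end{proof}

Gradient descent--ascent on $\Phi=-\frac\sigma2\|x\|^2+L\ip{\mu}{x}$ over the disc also reduces to \eqref{eq:w}, with $\kappa=L^2/(\eta+\sigma)$. So the constant in Remark~\ref{rem:gda} is sharp too.

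Theorem~\ref{thm:sharp} provides one divergent run. Further above the threshold, a random choice of starting point does not avoid divergence.

\begin{example}[Divergence from an open set]\label{ex:box}
Consider
\[
\min_{|x|\le1/\rho}\ -\tfrac\rho2x^2\quad\text{s.t.}\quad x=0 .
\]
Here $L_c=1$ and $L_p=\rho$, so any $\eta>3\rho$ is admissible.
\end{example}

\begin{theorem}\label{thm:open}
Run Algorithm~\ref{alg} on Example~\ref{ex:box} with the iteration counter starting at $K$. Suppose that $\delta_k$ is nonincreasing and $k^2\delta_k$ is nondecreasing for $k\ge K$, and that $(200/K)^2\le\rho\delta_K/\eta\le1$. If $|\mu_K|\le\sqrt{\eta\delta_K/\rho}$ and $(x_K,\mu_K)\ne(0,0)$, then $\mu_k$ tends to the exact multiplier $0$, but $\{x_k\}$ does not converge.
\end{theorem}

For all large $K$, the hypotheses on the schedule hold for $k^{-s}$ with $1<s<2$, for $1/(k\log^2k)$, and for $ak^{-2}$ with $a\ge200^2\eta/\rho$.

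\begin{proof}
Put $\xi_k=\rho x_k$, $y_k=-\rho\mu_k/\eta$, $a_k=\rho\delta_k/\eta$ and $g(\xi)=\xi/(1+\xi^2)$. The algorithm becomes
\[
\xi_{k+1}=\mathrm P_{[-1,1]}[\xi_k+y_k],\qquad y_{k+1}=y_k-a_kg(\xi_k),
\]
and $|\xi|/2\le|g(\xi)|\le\frac12$ on $[-1,1]$.

We claim that if $j\ge K$ and $|y_j|\le h:=\sqrt{a_j}$, then $y_ky_{k+1}\le0$ for some $k\in[j,2j)$. Otherwise, by symmetry, we may assume $y_k>0$ on $[j,2j]$, so that $\xi_k$ is nondecreasing there. On this range $h^2/4\le a_k\le h^2$. Let $T=\lceil1/h\rceil\le2/h$. Since $jh\ge200$, we have $98T\le j$.

If $\xi_{j+T}=-e<0$, then $y_{j+T}\ge Th^2e/8\ge he/8$, and $y_k$ keeps increasing while $\xi_k<0$. So in every case $\xi_{j+9T}\ge0$, and $y_k$ is nonincreasing on $[j+9T,2j]$. At $l=j+10T$ we have $y_l\le h+5Th^2\le11h$, and hence $\xi_l\ge\min\{1,Ty_l\}\ge y_l/(11h)$. Each later step in the range lowers $y_k$ by at least $h^2\xi_l/8\ge hy_l/88$. Thus $y_{l+88T}\le0$, a contradiction that proves the claim.

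If $y_ky_{k+1}\le0$, then $|y_{k+1}|\le a_k/2\le a_{k+1}\le\sqrt{a_{k+1}}$, where we used $k\ge200$. So the claim applies again at $k+1$. As $|y_K|\le\sqrt{a_K}$, there are infinitely many such $k$. The convergent sequence $\mu_k$ must therefore tend to $0$.

Suppose that $\xi_k$ converges. A nonzero limit would make $y_k$ eventually strictly monotone, which is incompatible with infinitely many such $k$. So $\xi_k\to0$, and the projection is eventually inactive. The primitive $\Psi(\xi)=\frac12\log(1+\xi^2)$ of $g$ is convex on $[-1,1]$. Hence, for large $k$,
\[
\Psi(\xi_{k+1})\ge\Psi(\xi_k)+g(\xi_k)y_k,\qquad\frac{y_{k+1}^2}{2a_{k+1}}\ge\frac{y_k^2}{2a_k}-g(\xi_k)y_k .
\]
Thus the nonnegative quantity $\Psi(\xi_k)+y_k^2/(2a_k)$ is eventually nondecreasing. It tends to $0$ along the infinitely many indices with $|y_k|\le a_k$, so it eventually vanishes. But $(\xi_{k+1},y_{k+1})=(0,0)$ implies $\xi_k+a_kg(\xi_k)=0$, and hence $(\xi_k,y_k)=(0,0)$. Going back to $k=K$ contradicts the choice of starting point.
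\end{proof}

\section{Conclusions}\label{sec:concl}

Summable dual steps make the auxiliary multiplier of the P-Lagrangian method converge, but they do not make the primal iterates converge. On semialgebraic and analytic problems, the dividing line is $\sum_{j\ge k}\delta_j\sim\eta/(\rho L_c^2k)$. For $\delta_k=ak^{-s}$, convergence of all bounded runs is guaranteed when $s>2$, and when $s=2$ and $a<\eta/(\rho L_c^2)$. It can fail when $s<2$, and when $s=2$ and $a>\eta/(\rho L_c^2)$. We have not settled the case of equality, nor that of schedules for which $kR_k$ keeps crossing the threshold. Theorem~\ref{thm:open} shows that $s=2$ is also the critical exponent for convergence from almost every starting point, but the best constant for that weaker property remains open.

\begin{thebibliography}{99}\small

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

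\bibitem{AW} A. Alacaoglu and S. J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. In \emph{AISTATS}, 2024.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.

\bibitem{BDL} J. Bolte, A. Daniilidis, and A. Lewis. The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.

\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. \emph{Math. Oper. Res.}, 43:1210--1232, 2018.

\bibitem{Borsuk} K. Borsuk. A theorem on fixed points. \emph{Bull. Acad. Polon. Sci. Cl. III}, 2:17--20, 1954.

\bibitem{CJ} R. Chill and M. A. Jendoubi. Convergence to steady states in asymptotically autonomous semilinear evolution equations. \emph{Nonlinear Anal.}, 53:1017--1039, 2003.

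\bibitem{DK} D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. \emph{Ann. Polon. Math.}, 127:13--50, 2021.

\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{FGP} P. Frankel, G. Garrigos, and J. Peypouquet. Splitting methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates. \emph{J. Optim. Theory Appl.}, 165:874--900, 2015.

\bibitem{GSS} E. Gur, S. Sabach, and S. Shtern. Convergent nested alternating minimization algorithms for nonconvex optimization problems. \emph{Math. Oper. Res.}, 48:53--77, 2023.

\bibitem{Hille} E. Hille. Non-oscillation theorems. \emph{Trans. Amer. Math. Soc.}, 64:234--252, 1948.

\bibitem{HT} S.-Z. Huang and P. Tak\'a\v{c}. Convergence in gradient-like systems which are asymptotically autonomous and analytic. \emph{Nonlinear Anal.}, 46:675--698, 2001.

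\bibitem{Kim} J. G. Kim. A new Lagrangian-based first-order method for nonconvex constrained optimization. arXiv:2305.05009, 2023.

\bibitem{KCHB} J. G. Kim, A. Chandra, A. Hashemi, and C. G. Brinton. A fast single-loop primal-dual algorithm for non-convex functional constrained optimization. arXiv:2406.17107v1, 2024.

\bibitem{Kuratowski} K. Kuratowski. \emph{Topology}, volume II. Academic Press, 1968.

\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48:769--783, 1998.

\bibitem{LDWW} B. Liu, K. Deng, Z. Wang, and Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847, 2026.

\bibitem{Sahin} M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. In \emph{NeurIPS}, 2019.

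\end{thebibliography}
\end{document}
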